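\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tW}{\tilde W}
\newcommand{\tw}{\tilde w}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Sparse Sets of Influence That Preserve the Stability of Meshless Finite Difference Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the sets of influence of a meshless finite difference scheme can be thinned without losing
stability. Let the system matrix be nonsingular, let the formulas be exact on a polynomial space of dimension $\nu$,
and let $\gamma$ be the mean roughness of the discrete Green's functions, a number computable from the scheme.
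For any $s>\gamma$, a deterministic polynomial time algorithm selects subsets with at most $\nu+s+8$ nodes on
average. It keeps the consistency bound of every formula and increases a prescribed weighted Frobenius norm of the
inverse matrix at most by the factor $(1-\gamma/s)^{-1/2}$. Nothing is assumed about the geometry of the nodes or the
type of the linear equation. In the worst case the threshold is sharp up to the additive constant~8: with $\nu+s$
nodes, $s<\gamma$, no bounded factor is possible. Stability in operator norms is preserved as well, with a factor
that also depends on a discrete regularity constant.
\end{abstract}

\section{Introduction}\label{intro}

Consider a linear boundary value problem
$$
Lu=f\ \text{ in }\Omega\subset\RR^d,\qquad Bu=g\ \text{ on }\partial\Omega,
$$
and a set of nodes $X=\{x_1,\ldots,x_N\}\subset\overline\Omega$. A meshless finite difference method imposes one
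equation at each node, and replaces its operator $D_i$ by a numerical differentiation formula
\begin{equation}\label{ndif}
D_iu(x_i)\approx\sum_{j\in J_i}w_{ij}\,u(x_j),\qquad J_i:=\{j:w_{ij}\ne0\}.
\end{equation}
Here $D_i$ is $L$ or $B$ times a positive factor that fixes the scaling of the equation. The discrete solution
$\hat u\approx u|_X$ solves a linear system with the square matrix $W=[w_{ij}]$, whose density is determined by the
\emph{sets of influence} $\{x_j:j\in J_i\}$.

The formulas are usually exact on the space $\Pi^d_q$ of polynomials of total degree less than $q$. On irregular nodes
this takes about
$$
\nu:=\dim\Pi^d_q=\binom{q-1+d}{d}
$$
nodes, but in practice $2\nu$ or more nearest neighbors are used, see e.g.\ \cite{BFFB17}. As far as consistency is
concerned, the surplus can be removed afterwards. Weighted $\ell_1$ minimization finds at most $\nu$ nodes with the best
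value of the standard consistency bound \cite{DS18}, and Davydov \cite{D19} showed that a pivoted QR factorization finds
at most $\nu$ nodes with a comparable bound at a lower cost. Such selection methods have been compared numerically in
\cite{DOT23}.

The error of $\hat u$, however, is bounded by the product of a consistency error and a norm of $W^{-1}$
\cite{Schaback17}, and these results say nothing about the second factor. Selection is known to be compatible with
stability for positive formulas \cite{Seibold08,YT22}, which for the Laplacian exist only if $q\le4$. For higher orders
there are stability results for oversampled least squares methods \cite{D23,TLH21}, whereas the stability constants of
square systems are usually measured \cite{CBKWS26,Schaback17}. Even if a scheme on large sets of influence is known to be
stable, we are aware of no general result that allows one to make it sparse and keep it stable.

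In this paper we prove such a result and find the number of nodes that it requires. Exactness costs $\nu$ nodes per
equation, and stability costs on average $\gamma$ further nodes, where $\gamma$ measures how far the columns of $W^{-1}$
are from being polynomials on the sets of influence. With a mean size above $\nu+\gamma+8$, any prescribed weighted
Frobenius norm of the inverse can be kept up to an explicit factor (Theorem~\ref{frob}). With a mean size below
$\nu+\gamma$ this fails in the worst case, already for suitably scaled discretizations of the Poisson equation
(Theorem~\ref{lower}). With an additional dependence on a regularity constant, we also preserve operator norms
(Theorem~\ref{oper}) and bound the size of each single set of influence (Theorem~\ref{unif}). Finally, we estimate
$\gamma$ for energy stable schemes, and give periodic schemes of any order on arbitrary sufficiently dense nodes with
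$\gamma\le5$. Our algorithms use $W^{-1}$ and are therefore much more expensive than the local selection of \cite{D19}.

The closest work outside meshless methods is the spectral sparsification of sums of semidefinite matrices by Batson,
Spielman and Srivastava \cite{BSS12}, and its version with linear side conditions \cite{LWZ25}. We borrow the idea of a
barrier from \cite{BSS12}, and that of a single pass controlled by a determinant from \cite{CMP20}. In contrast to these
papers, we have to keep invertible a nonsymmetric matrix with entries of both signs, and Theorems~\ref{frob}
and~\ref{oper} do not require the sparse matrix to be close to the original one.

\section{Consistency and stability estimates}\label{est}

We denote the rows of $W$ by $w_i^T$, and assume throughout that $W$ is nonsingular, that the operators $D_i$ have order
less than $q$, and that
\begin{equation}\label{exact}
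D_ip(x_i)=\sum_{j}w_{ij}\,p(x_j)\quad\text{for all }p\in\Pi^d_q,\quad i=1,\ldots,N.
\end{equation}
By \cite[Proposition~3]{DS18}, the error of \eqref{ndif} is then at most $\|w_i\|_{1,q}|u|_q$, where
$$
\|w_i\|_{1,q}:=\sum_j|w_{ij}|\,\|x_j-x_i\|_2^q,
$$
and $|u|_q$ is a Lipschitz seminorm of the derivatives of order $q-1$ on a domain that contains the segments
$[x_i,x_j]$, $j\in J_i$. Hence, for any matrix $T$ with $N$ columns,
\begin{equation}\label{err}
\|T(\hat u-u|_X)\|_2\le\|TW^{-1}\|\,\rho(W)\,|u|_q,\qquad
\rho(W):=\Big(\sum_i\|w_i\|_{1,q}^2\Big)^{1/2},
\end{equation}
where $\|\cdot\|$ is the spectral norm $\|\cdot\|_2$ or the larger Frobenius norm $\|\cdot\|_F$. The latter is a natural
measure of stability for second order elliptic problems with $d\le3$, whose solution operators are Hilbert--Schmidt,
see also Section~\ref{rough}.

We call $\tW=[\tw_{ij}]$ a \emph{reduction} of $W$ if it satisfies \eqref{exact}, each $\tw_{ij}$ is a nonnegative
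multiple of $w_{ij}$, and $\|\tw_i\|_{1,q}=\|w_i\|_{1,q}$ for all $i$. The same term is used for single rows. Thus, a
reduction selects subsets of the sets of influence, and $\rho(\tW)=\rho(W)$. We denote by $n(\tW)$ the mean number of
nonzero entries in a row of $\tW$.

Fix numbers $\theta_{ij}>0$, $j\in J_i$, with $\sum_{j\in J_i}\theta_{ij}=1$. Any choice is allowed, and the
\emph{standard} one is $\theta_{ij}=|w_{ij}|/\|w_i\|_1$. We define the \emph{roughness} of a vector $u\in\RR^N$ by
\begin{equation}\label{E}
E(u):=\sum_{i=1}^NE_i(u),\qquad
E_i(u):=\min_{p\in\Pi^d_q}\sum_{j\in J_i}\frac{w_{ij}^2}{\theta_{ij}}\big(u_j-p(x_j)\big)^2 .
\end{equation}
The residuals of this least squares problem depend linearly on $u$, and we write them as
$u_j-p(x_j)=r_{ij}^Tu$. Then
\begin{equation}\label{Ai}
E_i(u)=u^TA_iu,\qquad A_i:=\sum_{j\in J_i}\frac{w_{ij}^2}{\theta_{ij}}\,r_{ij}r_{ij}^T,
\end{equation}
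and any $\delta\in\RR^N$ that is supported in $J_i$ and orthogonal to $\Pi^d_q|_X$ satisfies
\begin{equation}\label{repr}
\delta=\sum_{j\in J_i}\delta_j\,r_{ij}.
\end{equation}

The columns $W^{-1}e_k$ are the discrete Green's functions of the scheme. Our main quantity is their \emph{mean roughness}
\begin{equation}\label{gamma}
\gamma:=\frac1N\sum_{k=1}^NE(W^{-1}e_k)=\frac1N\sum_{i=1}^N\gamma_i,\qquad \gamma_i:=\tr(W^{-T}A_iW^{-1}).
\end{equation}
It is the mean eigenvalue of $\hat A:=W^{-T}(\sum_iA_i)W^{-1}$. The largest eigenvalue $\Gamma\ge\gamma$ of $\hat A$ is
the best constant in the discrete regularity estimate
$$
E(u)\le\Gamma\,\|Wu\|_2^2,\qquad u\in\RR^N.
$$
If $\gamma=0$, then arbitrary data on each set of influence can be interpolated from $\Pi^d_q$, so that $|J_i|\le\nu$
and there is nothing to select. We therefore assume that $\gamma>0$.

\section{Sparse subsets of a single set of influence}\label{local}

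Fix $i$, a symmetric positive semidefinite matrix $K\in\RR^{N\times N}$, vectors $c_1,\ldots,c_\ell\in\RR^N$, and an integer
$k\ge1$. We look for a sparse reduction $\tw_i=w_i+\delta$ such that $\delta$ is orthogonal to $c_1,\ldots,c_\ell$ and
$\delta^TK\delta$ is small. We write it as
\begin{equation}\label{pi}
\tw_{ij}=w_{ij}\,\pi_j/\theta_{ij},\qquad j\in J_i,
\end{equation}
with a probability vector $\pi$, and start from $\pi_j=\theta_{ij}$. Let
$$
b_j:=\frac{w_{ij}}{\theta_{ij}}K^{1/2}r_{ij},\qquad
\tau:=\sum_j\theta_{ij}\|b_j\|_2^2=\tr(A_iK),\qquad
e:=\sum_j(\pi_j-\theta_{ij})\,b_j.
$$
As long as $\tw_i$ is exact, $e=K^{1/2}\delta$ by \eqref{repr}. We will keep constant the following $\nu+\ell+3$ linear
functions of $\pi\ge0$: the values of the formula on a basis of $\Pi^d_q$, and
$$
c_1^T\tw_i,\ \ldots,\ c_\ell^T\tw_i,\qquad\|\tw_i\|_{1,q},\qquad\sum_j\pi_j,\qquad\sum_j\pi_j\|b_j\|_2^2.
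$$

Let $J$ be the current support of $\pi$. While $|J|>\nu+\ell+k+4$, we repeat the following \emph{elimination step}. Set
$F=[b_j]_{j\in J}$ and $\Sigma=\diag(\sqrt{\pi_j})_{j\in J}$. Let $V$ be the space of all $\xi\in\RR^J$ on which the above
linear functions vanish and for which $e^TF\xi=0$, and let $P$ be the orthogonal projector onto $\Sigma^{-1}V$. If
$P_{jj}>0$, then the vector
$$
\xi^j:=-\frac{\sqrt{\pi_j}}{P_{jj}}\,\Sigma Pe_j
$$
belongs to $V$, and its $j$-th component is $-\pi_j$. We choose as a pivot the index $j$ with the smallest
$\|F\xi^j\|_2$, and replace $\pi$ by $\pi+\lambda\xi^j$, where $\lambda\le1$ is the largest number that keeps this vector
nonnegative. At least one node is removed.

\begin{lemma}\label{elim}
The elimination produces a reduction $\tw_i=w_i+\delta$ with at most $\nu+\ell+k+4$ nonzero entries, such that
$$
c_1^T\delta=\cdots=c_\ell^T\delta=0,\qquad \delta^TK\delta\le\tr(A_iK)/k.
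$$
\end{lemma}

\begin{proof}
In each step $\tr P=\dim V\ge f:=|J|-\nu-\ell-4>k$, so that a pivot exists. Summing over all $j$ with $P_{jj}>0$, we have
$$
\sum_j\frac{P_{jj}^2}{\pi_j}\|F\xi^j\|_2^2=\|F\Sigma P\|_F^2\le\|F\Sigma\|_F^2=\tau,
\qquad
\sum_j\frac{P_{jj}^2}{\pi_j}\ge(\tr P)^2\ge f^2,
$$
where the second estimate is the Cauchy--Schwarz inequality. Hence the pivot satisfies $\|F\xi^j\|_2^2\le\tau/f^2$. Since
$F\xi^j$ is orthogonal to $e$, the step increases $\|e\|_2^2$ by at most $\tau/f^2$. The values of $f$ in different steps
are distinct, and so in the end $\|e\|_2^2\le\tau\sum_{f>k}f^{-2}\le\tau/k$. The other claims hold by construction.
\end{proof}

Without side conditions the bound $\tau/k$ is Maurey's lemma \cite{Pisier81}, and without the bound the statement is
Carath\'eodory's theorem. The point of Lemma~\ref{elim} is that the two numbers of nodes simply add. Related combinations
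of exact and approximate conditions appear in \cite{Bansal19,HOL22}, and the device of treating a trace as one more side
condition is used in \cite{HOL22}.

\section{Sparse subsets that preserve stability}\label{global}

We reduce the rows one after another, and require each new formula to be accurate on the Green's functions of the current
scheme. The equations that have not yet been treated carry a reserve, which pays for the error.

Let $s>\gamma$, and set
$$
y:=1-\gamma/s,\qquad\eta:=1/y-1,\qquad S_i:=A_{i+1}+\cdots+A_N.
$$
Denote by $W_i$ the matrix with the rows $\tw_1^T,\ldots,\tw_i^T,w_{i+1}^T,\ldots,w_N^T$, and let
$$
K_i:=W_i^{-1}\diag(\underbrace{1,\ldots,1}_{i},1/y,\ldots,1/y)\,W_i^{-T}.
$$
For $i=1,\ldots,N$ we compute $g=W_{i-1}^{-1}e_i$ and $\tau_i=\tr(A_iK_{i-1})$, and obtain $\tw_i$ from
Lemma~\ref{elim} with
$$
K=K_{i-1},\quad k=\lfloor\tau_i/\eta\rfloor+1,\qquad c_1=g,\quad c_2=KT^TTg,\quad c_3=KS_ig.
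$$
The result is $\tW=W_N$. The number of arithmetic operations is polynomial in $N$ once $T^TT$ is given.

\begin{theorem}\label{frob}
For any $s>\gamma$ and any matrix $T$ with $N$ columns, the above algorithm produces a reduction $\tW$ of $W$ with
$\det\tW=\det W$,
$$
n(\tW)\le\nu+s+8\qquad\text{and}\qquad
\|T\tW^{-1}\|_F\le\Big(1-\frac\gamma s\Big)^{-1/2}\|TW^{-1}\|_F.
$$
In particular, the error bound \eqref{err} with the Frobenius norm grows at most by the factor $(1-\gamma/s)^{-1/2}$.
\end{theorem}

\begin{proof}
Let $\delta=\tw_i-w_i$, so that $W_i=W_{i-1}(I+g\delta^T)$. Since $\delta^Tg=0$, we have $\det W_i=\det W_{i-1}$ and
$W_i^{-1}=(I-g\delta^T)W_{i-1}^{-1}$. Thus all steps are well defined, and with $K=K_{i-1}$,
\begin{align*}
K_i&=(I-g\delta^T)(K-\eta gg^T)(I-\delta g^T)\\
&=K-g\delta^TK-K\delta g^T-(\eta-\delta^TK\delta)\,gg^T .
\end{align*}
By the choice of $k$, $\delta^TK\delta\le\eta$. Therefore $\tr(SK_i)\le\tr(SK_{i-1})$ for any symmetric positive
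semidefinite $S$ with $\delta^TKSg=0$. The vectors $c_2$ and $c_3$ ensure this for $S=T^TT$ and $S=S_i$. The first choice
gives
$$
\|T\tW^{-1}\|_F^2=\tr(T^TTK_N)\le\tr(T^TTK_0)=\|TW^{-1}\|_F^2/y.
$$
The second gives $\tr(S_iK_i)\le\tr(S_{i-1}K_{i-1})-\tau_i$, and hence
$$
\sum_{i=1}^N\frac{\tau_i}\eta\le\frac{\tr(S_0K_0)}\eta=\frac{N\gamma}{y\eta}=Ns.
$$
It remains to note that $\tw_i$ has at most $\nu+8+\tau_i/\eta$ nonzero entries.
\end{proof}

In order to control operator norms, we put a barrier into the matrix $K$. Now let
$$
\eps:=1-\frac\gamma s,\qquad y:=\frac\eps4,\qquad\eta:=\frac1y-1,\qquad
\zeta:=\frac{y}{\Gamma+s},\qquad\mu:=\frac{\zeta s\eps}2,
$$
and
$$
M_i:=\sum_{l\le i}\tw_l\tw_l^T+y\sum_{l>i}\big(w_lw_l^T-\zeta A_l\big)-y\mu\,W^TW.
$$
In the $i$-th step we set $K=(M_{i-1}+y\zeta A_i)^{-1}$ and $\tau_i=\tr(A_iK)$, and apply Lemma~\ref{elim} with
$$
k=\lfloor\tau_i/\eta\rfloor+1,\qquad c_1=W_{i-1}^{-1}e_i,\qquad c_2=Kw_i.
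$$

\begin{theorem}\label{oper}
For any $s>\gamma$, the modified algorithm produces a reduction $\tW$ of $W$ with $n(\tW)\le\nu+s+7$ and
\begin{equation}\label{operb}
\|Wu\|_2^2\le32\,\frac{1+\Gamma/s}{(1-\gamma/s)^{3}}\,\|\tW u\|_2^2,\qquad u\in\RR^N.
\end{equation}
Thus, every estimate $\|u\|\le C\|Wu\|_2$, with any norm on the left, carries over to $\tW$ with a factor that depends
only on $\gamma/s$ and $\Gamma/s$.
\end{theorem}

\begin{proof}
As before, $\det W_i=\det W$ for all $i$. The eigenvalues of $Z:=\zeta\hat A+\mu I$ lie in $[0,y]$, so that
$M_0=yW^T(I-Z)W$ is positive definite. Assume that $M_{i-1}$ is positive definite. Then so is $K$, and
\begin{equation}\label{det1}
\det(KM_{i-1})=\det(I-y\zeta KA_i)\le e^{-y\zeta\tau_i}.
\end{equation}
We have $M_i=K^{-1}-yw_iw_i^T+\tw_i\tw_i^T$. The quadratic form of $K^{-1}-yw_iw_i^T$ is nonpositive at a nonzero vector
orthogonal to the other $N-1$ rows of $W_{i-1}$. Hence $a:=w_i^TKw_i$ satisfies $ya\ge1$. Since $w_i^TK\delta=0$ and
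$t:=\delta^TK\delta\le\eta$, the determinant formula for an update of rank two gives
\begin{equation}\label{det2}
\det(KM_i)=(1-ya)(1+a+t)+ya^2=\frac1y+(ya-1)(\eta-t)\ge\frac1y .
\end{equation}
As a positive definite matrix minus a term of rank one, $M_i$ has at most one nonpositive eigenvalue. By \eqref{det2} it
is positive definite. It follows by induction that $M_N=\tW^T\tW-y\mu W^TW$ is positive definite, which gives
\eqref{operb}.

To count the nodes we combine \eqref{det1} and \eqref{det2} for all $i$:
$$
(\det W)^2=\det(\tW^T\tW)\ge\det M_N\ge\frac{\det M_0}{y^N}\,e^{y\zeta\sum_i\tau_i}
=(\det W)^2\det(I-Z)\,e^{y\zeta\sum_i\tau_i}.
$$
Hence $y\zeta\sum_i\tau_i\le-\log\det(I-Z)\le N(\zeta\gamma+\mu)/(1-y)$, and
$$
\frac1N\sum_i\frac{\tau_i}\eta\le\frac{\gamma+s\eps/2}{(1-y)^2}=s\,\frac{1-\eps/2}{(1-\eps/4)^2}\le s.
$$
The row $\tw_i$ has at most $\nu+7+\tau_i/\eta$ nonzero entries, which completes the proof.
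\end{proof}

Both theorems bound the density of the matrix. With more nodes, and without an efficient algorithm, we can also bound each
single set of influence and keep $\tW$ close to $W$. We use the theorem of Marcus, Spielman and Srivastava
\cite[Theorem~1.4]{MSS15}: if independent random vectors $v_i$ with finite support satisfy
$\sum_i\mathbb Ev_iv_i^T=I$ and $\mathbb E\|v_i\|_2^2\le\epsilon$, then $\|\sum_iv_iv_i^T\|_2\le(1+\sqrt\epsilon)^2$
with positive probability. It remains true if $\sum_i\mathbb Ev_iv_i^T\preceq I$, as one sees by adding short
deterministic vectors.

\begin{theorem}\label{unif}
For any integer $s\ge1$ there is a reduction $\tW$ of $W$ with at most $\nu+s+4$ nonzero entries in every row and
$$
\|(\tW-W)W^{-1}\|_2\le\big(\sqrt\Gamma+\max_i\sqrt{\gamma_i}\,\big)/\sqrt s.
$$
\end{theorem}

\begin{proof}
The reductions $w_i+\delta$ of the form \eqref{pi} with at most $\nu+s+4$ nonzero entries form a compact set. Let
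$\mathcal C_i$ be the convex hull of the corresponding matrices $\delta\delta^T$. If $\mathcal C_i$ contained no matrix
$\preceq A_i/s$, then strict separation would give a positive semidefinite $K$ with $\delta^TK\delta>\tr(A_iK)/s$ for all
these $\delta$, contrary to Lemma~\ref{elim}. Hence there are independent random reductions $w_i+\delta_i$, each with
finitely many values, such that $\mathbb E\delta_i\delta_i^T\preceq A_i/s$. We apply the quoted theorem to
$v_i=\sqrt{s/\Gamma}\,W^{-T}\delta_i$, with $\epsilon=\max_i\gamma_i/\Gamma$.
\end{proof}

\section{Sharpness of the threshold}\label{sharp}

Let $d\ge2$ and $q\ge3$. We construct schemes for the Dirichlet problem for the Poisson equation in which the errors caused
by the selection are passed on through many rows and multiply.

Choose an interpolation set $\{z_1,\ldots,z_\nu\}$ for $\Pi^d_q$ whose Lagrange polynomials satisfy
$\Delta\ell_a(z_b)\ne0$ for all $a,b$. A generic set has this property, because $\Delta\ell_a(z_b)$ is a rational function
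of the points that does not vanish identically. Indeed, we can make $\ell_a$ a multiple of $x^{(2)}-(x^{(1)})^{q-1}$ by
placing the other $\nu-1$ points generically on the zero set of this polynomial, and its Laplacian is nonzero for
$x^{(1)}\ne0$. Let $\Omega$ be a bounded domain with $z_1,\ldots,z_\nu\in\partial\Omega$. These points are the boundary nodes.

By \cite{LPS88}, there are arbitrarily large finite groups $G$ with elements $a_1,a_2,a_3$ whose 6-regular Cayley graphs
have girth tending to infinity and nontrivial eigenvalues at most $2\sqrt5$. Thus,
\begin{equation}\label{gap}
\sum_{i=1}^3\|\varphi-\varphi(a_i\,\cdot)\|_2^2\ge(6-2\sqrt5)\|\varphi\|_2^2\qquad\text{if }\bar\varphi=0,
\end{equation}
where $\bar\varphi$ denotes the mean of a function $\varphi$ on $G$. Given integers $R,M\ge1$, set $r=7R+1$ and $m=r^2$.
The interior nodes are labeled $(t,v)$, with a \emph{level} $t=0,\ldots,Mr$ and $v\in G$. Each node has certain
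\emph{inputs}. There are none for $t=0$, and the other levels are of three types:
\begin{itemize}
\item $\mathsf S(c)$, $c\in G$: the input of $(t,v)$ is $(t-1,cv)$;
\item $\mathsf M(c)$, $c\in G$: the inputs are $(t-1,v)$ and $(t-2,cv)$;
\item $\mathsf A$: the inputs are $(t-1,a_1^ja_2v)$, $j=1,\ldots,m$.
\end{itemize}
A \emph{block} consists of the seven consecutive levels
$$
\mathsf S(1),\ \mathsf M(a_1),\ \mathsf S(1),\ \mathsf M(a_2),\ \mathsf S(1),\ \mathsf M(a_3),\ \mathsf S(a_2a_1).
$$
Level $0$ is followed by $M$ \emph{stages}, each made of $R$ blocks and a final level of type $\mathsf A$.

We place $(t,v)$ in $\Omega$ close to $z_{1+(t\bmod3)}$. If it has at most two inputs, then its set of influence is obtained
from $\{z_1,\ldots,z_\nu\}$ by substituting the node and its inputs for the boundary nodes close to them, and we take the
unique exact formula for $\Delta$ on these $\nu$ nodes. For type $\mathsf A$ we take the mean of the $m$ formulas obtained
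in this way from the single inputs.

\begin{theorem}\label{lower}
Let $d\ge2$, $q\ge3$, $0<s<\gamma_0$ and $C\ge1$. The parameters of the above scheme, the scaling of its equations, the
numbers $\theta_{ij}$ and a positive diagonal matrix $T$ can be chosen such that $W$ is nonsingular, $\gamma\le\gamma_0$, and
$$
\|T\tW^{-1}\|_F>C\,\|TW^{-1}\|_F
$$
for every nonsingular $\tW$ with $n(\tW)\le\nu+s$ whose rows are supported in the sets $J_i$ and satisfy \eqref{exact} and
$\|\tw_i\|_{1,q}\le C\|w_i\|_{1,q}$.
\end{theorem}

\begin{proof}
We first consider the limit configuration in which $(t,v)$ coincides with $z_{1+(t\bmod3)}$. The definitions of
Section~\ref{est} still make sense. Exactness prescribes the total weight of a row at each point $z_a$, and for interior
nodes none of these totals is zero. Hence $\tW$ can differ from $W$ only in that the mean over the inputs of a node of type
$\mathsf A$ is replaced by a combination with coefficients $p_j$, $\sum_jp_j=1$. All such matrices are triangular with
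nonzero diagonal. Let $k_b(v)$ be the number of nonzero $p_j$ at the node $(br,v)$. This row has $\nu-1+k_b(v)$ nonzero
entries, and the other interior rows have $\nu$. Since $N=|G|(Mr+1)+\nu$, the condition $n(\tW)\le\nu+s$ implies for large
$|G|$ that
\begin{equation}\label{kmean}
\frac1M\sum_{b=1}^M\bar k_b\le sr+s+2.
\end{equation}

\emph{Scaling.} Choose $\eps\in(0,\frac12)$ and $\omega$ with $s(1-\eps)^{-3}<\omega<\gamma_0(1-\eps)^2$. We rescale the
unknowns, level by level, such that the homogeneous equations with zero boundary values read
\begin{align*}
\mathsf S(c):\quad&u(t,v)=u(t-1,cv),\\
\mathsf M(c):\quad&u(t,v)=\alpha_tu(t-1,v)+\beta_tu(t-2,cv),\qquad\alpha_t^2+\beta_t^2=1,\\
\mathsf A:\quad&u(t,v)=\sqrt{\omega r}\,\textstyle\sum_jp_j\,u(t-1,a_1^ja_2v).
\end{align*}
The nonzero numbers $\alpha_t^2,\beta_t^2$ depend only on $z_1,\ldots,z_\nu$ and $t\bmod3$. We scale the equations of the
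levels $br$, $b=0,\ldots,M$, such that $u(br,v)$ has the coefficient $\pm1$, and multiply all remaining equations by a large
number $\Lambda$. The columns of the inverse that belong to the former equations do not depend on $\Lambda$, and the others
tend to zero as $\Lambda\to\infty$. Rows of the inverse are understood in the rescaled unknowns.

A chain of inputs is described by a word in $a_1,a_2,a_3$. A block contributes one of the eight factors
$a_1^{\epsilon_1}a_2^{\epsilon_2}a_3^{\epsilon_3}a_2a_1$, $\epsilon_i\in\{0,1\}$, and a level of type $\mathsf A$ one of
the factors $a_1^ja_2$. In neither family is one factor a prefix of another, so that different chains give different words.
If the girth is large enough in terms of $R$ and $M$, then at most one chain leads from a node of a level $br$ to a given
node at the end of a later block or stage. Contributions of different inputs to a row of the inverse therefore add in the
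squares.

\emph{Roughness.} For $W$ we have $p_j=1/m$. In the limit $\Lambda\to\infty$, the rows of $W^{-1}$ on the levels $br$ and
$(b+1)r-1$ thus have the squared norm $Q_b$, where $Q_0=1$ and $Q_b=1+(\omega/r)Q_{b-1}$. For large $R$ and $\Lambda$, all
these squared norms are less than $1/(1-\eps)$. Only the rows of type $\mathsf A$ have $A_i\ne0$. For them we set
$\theta_{ij}=(1-\eps)/m$ on the inputs, distribute the remaining $\eps$ over the other $\nu-1$ nodes, and use in \eqref{E}
the polynomial that interpolates at these nodes and vanishes at the inputs. This gives $\gamma_i\le\omega r/(1-\eps)^2$.
There are fewer than $N/r$ such rows, and so $\gamma<\gamma_0$.

\emph{Growth.} Let $V_b(v)$ be the sum of the squares of those entries in the row $(br,v)$ of $\tW^{-1}$ that belong to the
columns of level $0$. Then $V_0=1$ and
\begin{equation}\label{rec}
V_b(v)=\omega r\sum_jp_j^2\,(\mathcal M_bV_{b-1})(a_1^ja_2v)
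\ge\frac{\omega r}{k_b(v)}\min_j\,(\mathcal M_bV_{b-1})(a_1^ja_2v).
\end{equation}
Here $\mathcal M_b$ is a doubly stochastic operator, to which each block contributes three maps
$\varphi\mapsto\alpha_t^2\varphi+\beta_t^2\varphi(a_i\,\cdot)$, $i=1,2,3$, followed by a permutation. Such a map lowers
$\|\varphi\|_2^2$ by $\alpha_t^2\beta_t^2\|\varphi-\varphi(a_i\,\cdot)\|_2^2$. If a block lowers the squared norm of a unit
vector $\varphi$ by $\vartheta$, then the intermediate vectors are within $O(\sqrt\vartheta)$ of $\varphi$, and the left
hand side of \eqref{gap} is $O(\vartheta)$. Hence $\mathcal M_b$ has norm at most $\kappa^R$ on the functions with mean
zero, where $\kappa<1$ depends only on $z_1,\ldots,z_\nu$.

We construct numbers $\mu_b>0$ and functions $0\le\varphi_b\le1$ with $V_b\ge\mu_b\varphi_b$ and
$\bar\varphi_b\ge1/(4m)$, starting from $\mu_0=1$, $\varphi_0=1$. By Chebyshev's inequality,
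$\mathcal M_b\varphi_{b-1}\ge(1-\eps)\bar\varphi_{b-1}$ outside a fraction $16m^2\kappa^{2R}/\eps^2$ of $G$. For large $R$
this fraction is at most $\eps/m$. Then the set $G_b$ of all $v$ for which the inequality holds at all $m$ inputs has at
least $(1-\eps)|G|$ elements. By \eqref{rec} we may take
$$
\varphi_b=\mathbf 1_{G_b}/k_b,\qquad\mu_b=(1-\eps)\,\omega r\,\mu_{b-1}\bar\varphi_{b-1},
$$
and $\bar\varphi_b\ge(1-\eps)^2/\bar k_b\ge1/(4m)$ by the Cauchy--Schwarz inequality. With \eqref{kmean} and the inequality
of arithmetic and geometric means, we obtain
$$
\bar V_M\ge\mu_M\bar\varphi_M\ge\prod_{b=1}^M\frac{(1-\eps)^3\omega r}{\bar k_b}\ge\lambda^M,\qquad
\lambda:=\frac{(1-\eps)^3\omega r}{sr+s+2},
$$
and $\lambda>1$ for large $R$. Let $T$ be the positive diagonal matrix for which $TW^{-1}$ has unit rows. Then
$$
\frac{\|T\tW^{-1}\|_F^2}{\|TW^{-1}\|_F^2}\ge\frac{(1-\eps)|G|\bar V_M}N\ge\frac{(1-\eps)\lambda^M}{Mr+2}>C^2
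$$
for large $M$. The parameters are chosen in the order $R,M,G,\Lambda$.

\emph{Distinct nodes.} Keep the scaling, $\theta_{ij}$ and $T$, and let distinct interior nodes tend to their limit
positions. The matrices $W$ converge, and eventually $\gamma<\gamma_0$ because the minimum in \eqref{E} is upper
semicontinuous. Suppose that the claim fails for some $\tW$ along a sequence of such configurations. The bound on
$\|\tw_i\|_{1,q}$ controls the off-diagonal entries of $\tW$, and exactness for constants then controls the diagonal. A
subsequence converges to an exact matrix for the limit configuration with $n(\tW)\le\nu+s$. This matrix is nonsingular, so
that the inverses converge as well, contrary to the last display.
\end{proof}

These examples have strongly clustered nodes and a very nonuniform scaling. They show that the threshold in
Theorem~\ref{frob} cannot be lowered by more than 8 in general. A particular scheme may have sparser stable reductions.

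\section{Estimates of the roughness}\label{rough}

The results of Section~\ref{global} are useful when $\gamma$ does not grow with the size of the original sets of influence.
We discuss two such situations, with the standard choice of $\theta_{ij}$. The first needs only stability in an energy norm.

\begin{proposition}\label{energy}
Let $H$ be symmetric positive definite, with $\sum_{i,j}|w_{ij}|(u_i-u_j)^2\le u^THu$ for all $u$. Assume that
$\|H^{1/2}W^{-1}H^{1/2}\|_2\le1/\beta$, which holds in particular if $u^TWu\ge\beta\,u^THu$ for all $u$. Then
$$
\gamma\le\frac{\|W\|_\infty\tr(H^{-1})}{\beta^2N},\qquad\|W^{-1}\|_F\le\frac{\|H^{-1}\|_F}\beta.
$$
\end{proposition}

\begin{proof}
Taking $p\equiv u_i$ in \eqref{E}, we get $E(u)\le\|W\|_\infty u^THu$. Write $W^{-1}=H^{-1/2}UH^{-1/2}$ with
$\|U\|_2\le1/\beta$. Then $N\gamma\le\|W\|_\infty\|UH^{-1/2}\|_F^2$, which gives the first bound. The second is H\"older's
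inequality for Schatten norms.
\end{proof}

For example, consider a second order problem with sets of influence of radius $\sigma\le\frac12$, which contain about
$m:=N\sigma^d\ge1$ nodes. Assume that $\|W\|_\infty\le C\sigma^{-2}$, and that the $k$-th smallest eigenvalue of $H$ obeys
the Weyl type bound $\lambda_k\ge c\min\{k^{2/d},\sigma^{-2}\}$. Summing over $k$, we find
$$
\gamma=O(\beta^{-2})\ \text{ if }d\ge3,\qquad
\gamma=O\big(\beta^{-2}(1+m^{-1}|\log\sigma|)\big)\ \text{ if }d=2,
$$
and $\|W^{-1}\|_F^2=O(\beta^{-2}(1+N\sigma^4))$ if $d\le3$, with constants that depend only on $c$, $C$ and $d$.

In the second situation we verify all hypotheses. Consider the equation $u-\Delta u=f$ on the torus $\RR^d/\ZZ^d$, where
polynomials are understood in local coordinates on each set of influence. This does not affect Sections~\ref{local}
and~\ref{global}. Let $X$ be any finite set with fill distance $h$, let $v_j$ be the volumes of its Voronoi cells, and
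$\|u\|_X^2:=\sum_jv_ju_j^2$.

For $q\ge3$ we need an even function $\phi\in C_c^\infty(\RR^d)$ with
\begin{equation}\label{phi}
\int\phi p=p(0)+\Delta p(0),\ \ p\in\Pi^d_q,\qquad\|\phi\|_{L^1}\le1.1,\qquad1-\hat\phi(\xi)\ge c\min\{1,|\xi|^2\}.
\end{equation}
Take a radial $\phi_0\ge0$ in $C_c^\infty$ that has these properties for $q=3$, and an even $\psi\in C_c^\infty$ with
$\int\psi p=p(0)$ on $\Pi^d_q$. With $\psi_\lambda=\lambda^{-d}\psi(\cdot/\lambda)$, subtract from $\phi_0$ the terms
$\frac1{\alpha!}(\int\phi_0x^\alpha)\,\partial^\alpha\psi_\lambda$ for all even $|\alpha|$ with $4\le|\alpha|<q$. This
corrects the moments. The subtracted terms have $L^1$ norms $O(\lambda^{-4})$ and Fourier transforms
$O(\lambda^{-2}\min\{1,|\xi|^2\})$, so that \eqref{phi} holds for large $\lambda$.

Let $\sigma=h/\eps$ with a small $\eps>0$, and assume that $\sigma\le\eps$. Below, all constants depend only on $q$ and $d$.
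For a Lipschitz function $\chi$ supported in a fixed ball,
\begin{equation}\label{riem}
\sum_jv_j\sigma^{-d}\chi\Big(\frac{x_j-x}\sigma\Big)=\int\chi+O(\eps\operatorname{Lip}\chi).
\end{equation}
Apply this to the moments of $\phi$ and to the Gram matrix of $\Pi^d_q$ with the weight $\phi_0$. For small $\eps$ we obtain
polynomials $p_i\in\Pi^d_q$ with coefficients $O(\eps)$, such that the numbers
$$
P_{ij}:=v_j\sigma^{-d}(\phi+\phi_0p_i)\Big(\frac{x_j-x_i}\sigma\Big)
$$
satisfy $\sum_jP_{ij}p(x_j)=p(x_i)+\sigma^2\Delta p(x_i)$ on $\Pi^d_q$. Hence the scheme
$$
W:=\diag(\sqrt{v_i})\,W^0,\qquad W^0:=I+\sigma^{-2}(I-P),
$$
satisfies \eqref{exact} with $D_i=\sqrt{v_i}\,(I-\Delta)$.

\begin{theorem}\label{torus}
For any $d\ge1$ and $q\ge3$ there are $\eps,h_0,C>0$ such that for every finite subset $X$ of the torus with $h\le h_0$,
this matrix $W$ is nonsingular, $\gamma\le5$ and $\Gamma\le C$. The reduction of Theorem~\ref{oper} with $s=6$ has
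$n(\tW)\le\nu+13$, and its discrete solution satisfies
$$
\|\hat u-u|_X\|_X\le Ch^{q-2}|u|_q.
$$
\end{theorem}

\begin{proof}
We construct an approximate inverse of $W^0$. Let $\phi_\sigma=\sigma^{-d}\phi(\cdot/\sigma)$. For $b\in\RR^N$ set
$F=\sum_jv_jb_j\phi_\sigma(\cdot-x_j)$, let $U$ be the periodic solution of $U+\sigma^{-2}(U-\phi_\sigma*U)=F$, and define
$$
Qb:=\sigma^2b+U|_X .
$$
Put $\|F\|_*^2=\sum_{k=0}^{d+2}\sigma^{2k}|F|_{H^k}^2$. The volumes $v_j$ of the nodes in any ball of radius $C\sigma$ add up
to $O(\sigma^d)$, and so $\|F\|_*\le C\|b\|_X$ by the Cauchy--Schwarz inequality. By \eqref{phi}, the symbol of the equation
for $U$ is at least $1+c\min\{\sigma^{-2},|\xi|^2\}$. Hence $\|U\|_*\le\|F\|_*$, and
$\sigma^{k-2}|U|_{H^k}\le C\|F\|_*$ for $2\le k\le d+2$. Let $m_i$ be the maximum of $|\nabla^2U|$ on a ball of radius
$C\sigma$ about $x_i$ that contains the scaled supports of $\phi$ and $\phi_0$. The Sobolev inequality on these balls gives
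\begin{equation}\label{mi}
\|U|_X\|_X^2+\sum_iv_im_i^2\le C\|F\|_*^2 .
\end{equation}

A direct calculation shows that
$$
W^0Qb-b=\sigma^2b+(F|_X-Pb)+\sigma^{-2}\big((\phi_\sigma*U)|_X-P\,U|_X\big).
$$
The second term has norm $O(\eps)\|b\|_X$ since $p_i=O(\eps)$. In the $i$-th component of the third term we may subtract from
$U$ its linear Taylor polynomial at $x_i$, and then \eqref{riem} bounds this component by $C\eps m_i$. Thus
$W^0Q=I+O(\eps)$ in the operator norm of $\|\cdot\|_X$. For small $\eps$ it follows that $(W^0)^{-1}=Q(I+O(\eps))$, and
by \eqref{mi} that $\|u\|_X\le C\|W^0u\|_X=C\|Wu\|_2$.

By \eqref{phi} and \eqref{riem}, for small $\eps$ we have $\sigma^2\sum_j|w^0_{ij}|\le2.2$ and
$\sigma^2\sum_iv_i|w^0_{ij}|\le2.2\,v_j$. Using in \eqref{E} first $p=0$ and then the linear Taylor polynomials of $U$, we get
$$
E(\sigma^2b)^{1/2}\le2.2\,\|b\|_X,\qquad E(U|_X)\le C\sum_iv_im_i^2\le C\|F\|_*^2 .
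$$
Since $E^{1/2}$ is a seminorm, $\Gamma\le C$. For the vectors $b=v_k^{-1/2}e_k$, which form an orthonormal basis with
respect to $\|\cdot\|_X$, we have $\|F\|_*^2\le Cv_k\sigma^{-d}$. These bounds add up to $C\sigma^{-d}\le C\eps^dN$, because
$N\ge ch^{-d}$. Now $\sqrt{N\gamma}$ is the Hilbert--Schmidt norm of $(W^0)^{-1}$ from $\|\cdot\|_X$ to $E^{1/2}$, and
therefore
$$
\sqrt\gamma\le(1+C\eps)(2.2+C\eps^{d/2})\le\sqrt5
$$
for small $\eps$. We fix such an $\eps$ and take $h_0=\eps^2$. Theorem~\ref{oper} gives $\|u\|_X\le C\|\tW u\|_2$ for all
$u\in\RR^N$, and the error bound follows from \eqref{err} since $\rho(\tW)=\rho(W)\le C\sigma^{q-2}$.
\end{proof}

No separation of the nodes is assumed in Theorem~\ref{torus}, so that the original sets of influence may be arbitrarily
large. The bound of 13 additional nodes per equation on average is the same for all orders, dimensions and node sets.

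\end{document}
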